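# Minimal answers in positive monadic disjunctive databases are bounded or encode all paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dichotomy is proved for first order disjunctive deductive databases in which the extension is a variable set of ground atoms, and the rules are fixed, positive, function free and monadic (intensional predicates in rule bodies have at most one argument). Either minimal answers have bounded size, or every graph can be translated into an extension and a query, of linear size, whose minimal answers correspond exactly to the simple paths between two given vertices. In the second case it is NP-hard to decide whether a partial answer extends to a minimal answer to a given query, NP-hard to decide whether a long minimal answer exists, and #P-hard to count minimal answers. Together with the known dichotomy for answer checking, this determines (assuming P ≠ NP) the rule sets in this class for which these problems are tractable. The same dichotomy is obtained for the minimal unsatisfiable subsets of any constraint satisfaction problem with a finite template.

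## Introduction

A positive first order disjunctive deductive database has an intension, consisting of rules of the form
$$A_1\wedge\dots\wedge A_h\to B_1\vee\dots\vee B_k,$$
and an extension, consisting of ground facts. A query $?\bigvee\mathcal H$ names a set $\mathcal H$ of ground atoms. Its answers are the sets $\mathcal A\subseteq\mathcal H$ for which the database implies $\bigvee\mathcal A$, and it is the minimal ones that we wish to know.

Johnson [Jo03] builds minimal answers one atom at a time, checking at each stage that the partial answer can still be completed. At the first order level he identifies a further difficulty, namely that we do not know in advance how long the answers will be [Jo03, §8.4]. For arbitrary propositional databases both matters are intractable: it is $\Sigma_2^P$-complete to decide whether an atom lies in a minimal answer, or whether there is a minimal answer above a given size [Ei93, Jo96]. These results say little about a particular application, in which the rules are fixed and only the extension changes. For which rules can partial answers be tested efficiently?

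There is one evident case. If answers can be checked in polynomial time and minimal answers have bounded size, then we can simply list them. One might expect other cases, in which the answers are long but have a convenient structure.

The purpose of this paper is to show that for positive *monadic* rules there are no other cases, unless P = NP. We prove that if minimal answers are not bounded in size, then they can be made to coincide with the simple paths of an arbitrary graph (Theorem 1.5). Monadic rules may be recursive and may have arbitrary conjunctive bodies, and their extensional and query predicates may have any arity. They express the complements of all finite constraint satisfaction problems (CSPs) and of all problems in the logic MMSNP [Fe98]. They also express unions of conjunctive queries mediated by $\mathcal{ALC}$ ontologies [Bi14].

The closest earlier work is algebraic. For rules that describe a finite CSP, boundedness is essentially the property known as absorption [Ba16]. Barto and Bulín [Ba17], developing an argument of Zhuk [Zh14], show that a failure of absorption in a finite relational structure is witnessed by a relation that can be repeated along a chain. Section 3 adapts their method of unrolling cycles to monadic rules. A chain supplies long minimal answers, but gives no control over the further minimal answers that appear when chains are joined into a graph. Obtaining this control is the main new step.

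Other results derive hardness from unboundedness. A finite CSP that is not first order definable is hard for logarithmic space [La09]. Over binary signatures, probabilistic evaluation is #P-hard for every homomorphism-closed query that is not a union of conjunctive queries [Am22, Am23]. These results concern truth values and probabilities. Minimal sets of facts supporting a query are studied in [Bi25, Bi26], and [Th26] gives a recursive program whose minimal supports are paths. Corollary 5.4 shows that this example, or its undirected counterpart, occurs within every monadic program whose minimal supports are unbounded.

Section 1 states the dichotomy. Section 2 shows how the consistency of a database assembled from pieces can be read from a finite set of types. In Section 3 we show that unbounded answers give rise to a configuration called a crossing, and in Section 4 we turn any crossing into an exact encoding of paths. Section 5 draws the consequences for complexity and shows that monadicity cannot simply be dropped. Section 6 lists open questions.

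## §1. Minimal answers and paths

In this section we fix our terminology and state the main theorem.

**1.1 Notation.** We use finitely many predicates, each either extensional or intensional, and no function symbols or equality. A *rule* has the form displayed in the introduction, with $h,k\ge0$. It contains no constants, its head atoms are intensional, and each of its variables occurs in its body. An empty head is written FALSE.

A finite set $\Pi$ of rules is *monadic* iff every intensional predicate that occurs in a body has arity at most 1. Except in examples, $\Pi$ will denote a fixed monadic set of rules, some (possibly all) of whose intensional predicates are designated as *query predicates*. We let $v\ge2$ bound all arities and the number of variables in each rule.

**1.2 Definitions.**

**(a)** A *database* is a set $T=\Pi\cup\mathrm{EXT}(T)$, where $\mathrm{EXT}(T)$ is a finite set of ground extensional atoms.

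**(b)** A *query* $?\bigvee\mathcal H$ is given by a finite set $\mathcal H$ of ground atoms with query predicates [Jo03, §6]. A set $\mathcal A\subseteq\mathcal H$ is an *answer* iff $T\models\bigvee\mathcal A$. It is *minimal* iff no proper subset is an answer.

**(c)** $\Pi$ is *bounded* iff some number bounds the size of minimal answers over all extensions and queries.

Since the rules are positive, it is immaterial whether $\models$ refers to all models, minimal models or disjunctive stable models. Disjunctive facts are also permitted in the extension in [Jo03]. Our lower bounds clearly persist in that setting, but our upper bounds concern extensions as defined in (a).

**1.3 Examples.** The rules $V(x)\to P(x)\vee Q(x)$ and $P(x)\wedge E(x,y)\to P(y)$, with query predicates $P$ and $Q$, are recursive but bounded: each minimal answer has the form $\{Q(a),P(b)\}$. Consider instead
$$Start(x)\to P(x),\qquad P(x)\wedge E(x,y)\to P(y)\vee Q(x,y),\qquad P(x)\wedge End(x)\to\text{FALSE},$$
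with query predicate $Q$. If the extension consists of $Start(s)$, $End(t)$ and the arcs of a directed graph, then the minimal answers are its simple paths from $s$ to $t$.

The next definition generalises the second example by allowing each arc and vertex to be represented by several atoms.

**1.4 Definition.** $\Pi$ *encodes directed paths* iff there are constants $\alpha\ge1$, $\beta\ge0$ and a polynomial time construction with the following property. Given a directed graph $\Gamma$ with distinct vertices $s,t$, it produces an extension and a set $\mathcal H$, each with $O(|\Gamma|)$ atoms, such that

**(i)** $\mathcal H$ is the disjoint union of a set $\mathcal H_0$, a set $\mathcal H_e$ of $\alpha$ atoms for each arc $e$, and a set $\mathcal H_u$ of $\beta$ atoms for each vertex $u$, and

**(ii)** the minimal answers to $?\bigvee\mathcal H$ are precisely the sets
$$\mathcal H_0\cup\bigcup\{\mathcal H_z\mid z\text{ is an arc or vertex of }P\},$$
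where $P$ is a simple path from $s$ to $t$.

$\Pi$ *encodes undirected paths* iff the same holds when paths may traverse arcs in either direction. Here $|\Gamma|$ counts vertices and arcs. Since $\alpha\ge1$, distinct paths give distinct answers.

**1.5 Theorem.** *A monadic set of rules that is not bounded encodes directed paths or undirected paths.*

The theorem follows from Theorems 3.7 and 4.5 below.

## §2. Types, links and networks

We shall repeatedly cut databases into pieces and reassemble them. This section shows that, provided the points of attachment are far apart, each piece behaves as a relation on a finite set. The underlying idea is that of the translation from MMSNP to CSP in [Fe98].

**2.1 Definitions.** An *instance* $F$ is a finite set of ground extensional atoms and negated ground query atoms. It is *consistent* iff $\Pi\cup F$ has a model. Thus $\mathcal A$ is an answer iff $\mathrm{EXT}(T)\cup\{\lnot A\mid A\in\mathcal A\}$ is inconsistent. We allow an instance to have constants that occur in no literal. These do not affect consistency, since we may make all atoms containing them false.

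A *homomorphism* between sets of ground literals is a map on constants that sends literals of the first set to literals of the second. An intensional atom is *monadic* iff its predicate has arity at most 1. A *world* is a set $M$ of literals over a finite non-empty set of constants such that

**(i)** $M$ contains exactly one of $A,\lnot A$ for each monadic atom $A$,

**(ii)** its other members are extensional atoms or negated intensional atoms, and

**(iii)** there is no ground instance of a rule whose body atoms and negated head atoms all belong to $M$.

A consistent instance is contained in a world, obtained by adding the monadic literals that are true in a model. Conversely, suppose that $F$ has a homomorphism to a world $M$. Take the extensional atoms of $F$, give each monadic atom the value of its image, and make each remaining intensional atom true unless it is negated in $F$. Atoms of the last kind occur in no body, so a violated rule would contradict (iii). Hence *an instance is consistent iff it maps to a world*. In particular, an instance that maps to a consistent instance is consistent.

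**2.2 Definitions.** A *pattern* is an existentially quantified conjunction of literals with at most $v$ quantified variables and at most one free variable. The *type* of a constant $b$ in a world $M$ is the set of patterns whose literals can be mapped into $M$, with the free variable (if any) going to $b$. Let $\Sigma$ be the finite set of types that occur in worlds.

Two types are *compatible* iff they contain the same closed patterns. This is an equivalence relation, and types in the same world are compatible.

**2.3 Definitions.** The *distance* between two constants of an instance is the least length of a sequence of literals leading from one to the other, consecutive literals sharing a constant. It is infinite if there is no such sequence.

A *link* $\lambda$ is an instance with an ordered pair of distinct constants, its *terminals*, at distance greater than $v$. Its relation $[\lambda]\subseteq\Sigma^2$ consists of the pairs of types that the terminals receive under homomorphisms from $\lambda$ to worlds. We write $\lambda^\circ$ for $\lambda$ with all negated atoms deleted. Deleting negated atoms can only enlarge the relation.

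A *network* consists of a finite non-empty set of *nodes*, together with copies of links. In each copy the terminals are renamed as nodes (possibly the same node), and the other constants are private to that copy. We identify a network with the union of its links. A *solution* assigns pairwise compatible types to the nodes so that the relation of each link holds.

**2.4 Lemma.** *A network is consistent iff it has a solution.*

**Proof** (→). Take the types of the nodes in a world containing the network.

(←). For each link choose a homomorphism to a world that realises the given types. Evaluate monadic atoms on private constants using these homomorphisms, those on nodes using the types, and nullary ones using the common closed patterns. Evaluate all other atoms as in 2.1. Every literal of the network is then true.

Suppose that some ground rule is violated. Let $Y$ consist of its body atoms and negated head atoms, and split $Y$ into components connected by shared constants. Each literal of $Y$ is monadic or belongs to a link. Since $Y$ has at most $v$ constants, the distance condition shows that each component contains at most one node.

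We claim that the existential closure of each component is one of the common closed patterns. This is clear for a nullary literal. Any other component without a node lies on the private constants of one link, and we apply the homomorphism for that link.

Now suppose that the component contains the node $p$, and divide it into pieces connected by constants other than $p$. A literal on $p$ alone belongs to the type of $p$. Any other piece lies on a single link, and by the distance condition it meets only one terminal, even if both terminals were renamed $p$. It is therefore also a pattern in the type of $p$. The pieces share only $p$, so they map simultaneously into any world realising that type. This proves the claim.

All components of $Y$ thus map into a single world, contradicting 2.1(iii). ∎

We next arrange for certain types to be available as named constants, using the standard device of passing to a core [Bu05].

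**2.5 Definitions.** Call a map between sets of types *preserving* iff it preserves compatibility and the relation of every link. Choose a preserving map $\rho:\Sigma\to\Sigma$ whose image $\Sigma_0$ is as small as possible. Every preserving map $\Sigma_0\to\Sigma_0$ is then a bijection. A *core* is a compatibility class $B$ of $\Sigma_0$.

The *frame* of $B$ is the following network, whose nodes are the members of $B$. For each pair in $B^2$, and each link relation containing that pair, we join the pair by one link having that relation. There are only finitely many link relations.

A *formula* over $B$ is a conjunction of links applied to variables and members of $B$, with some variables existentially quantified. Letting the variables range over $B$, a formula $\varphi$ defines a set or relation $[\varphi]$, which we call *definable*. The formula $\varphi^\circ$ is obtained by replacing each link $\lambda$ by $\lambda^\circ$. A closed formula may be read as a network whose nodes are its variables and the members of $B$.

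**2.6 Lemma.** *A closed formula is true in $B$ iff its union with the frame of $B$ is consistent.*

**Proof** (→). Assign each member of $B$ to itself and apply Lemma 2.4.

(←). Let $\theta$ be a solution. Then $\rho\theta$ is a solution with values in one core, and its restriction $\pi$ to the nodes of the frame is preserving. Links relate only compatible types, so $\pi$ extended by the identity on $\Sigma_0-B$ is preserving, and hence bijective. Thus $\pi$ permutes $B$. Its inverse is one of its powers, and so is preserving. Then $\pi^{-1}\rho\theta$ is a solution with values in $B$ that fixes each member of $B$. ∎

**2.7 Notation.** For a binary relation $E$ and a set $X$, we write $XE$ for the set of successors of members of $X$, and $EX$ for the set of predecessors, omitting braces when $X$ is a singleton. We use the language of walks and loops for $E$. The relation $E\langle W\rangle E'$ consists of the pairs $(p,q)$ such that $(p,w)\in E$ and $(w,q)\in E'$ for some $w\in W$. We write $\varphi^j$ for the formula consisting of $j$ copies of $\varphi(x,y)$ in series.

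Fix $n\ge2$ such that $E^{2n-1}=E^{n-1}$ for every binary relation $E$ on $\Sigma$. This is possible because the powers of each such relation are eventually periodic. Note that $E^nE^n=E^n$.

**2.8 Definition.** A *crossing* in a core $B$ consists of a formula $\varphi(x,y)$ and types $a,c\in B$ such that $[\varphi]$ has loops at $a$ and $c$, has no walk from $a$ to $c$, and $(a,c)\in[\varphi^\circ]$.

## §3. Unbounded answers yield a crossing

We first give two conditions under which a crossing exists. We then show that an instance with a long minimal answer can be unrolled until one of them applies. The first condition is a form of the loop lemmas of absorption theory [Ba12, Ba17].

**3.1 Lemma.** *Suppose that $[\lambda]$ has a closed walk but no loop, and that $(p,p)\in[\lambda^\circ]$ whenever $p$ has a successor in $[\lambda]$. Then some core has a crossing.*

**Proof.** Applying $\rho$, we find a closed walk within a core $B$. Suppose that $B$ has no crossing. Let $C$ be a minimal definable set containing a closed walk of $[\lambda]$. Let $\varepsilon(x,y)$ be $\lambda(x,y)$ conjoined with definitions of $x\in C$ and $y\in C$, and put $E=[\varepsilon]$.

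Fix a closed walk of $E$ through a type $a$, and let $(p,q)$ be any of its steps. Both $p$ and $q$ have loops in $E^n$. Using $n-1$ loops of $[\lambda^\circ]$ at $p$, we have $(p,q)\in[(\varepsilon^n)^\circ]$. Since there is no crossing and $E^n$ is transitive, $(p,q)\in E^n$. The whole walk therefore lies in the definable set $aE^n$, and so $aE^n=C$.

Let $k\ge1$ be least such that $aE^k=C$. As $a$ has no loop, $k>1$. Then $D=aE^{k-1}$ is a non-empty proper definable subset of $C$. Each member of $D$ has a predecessor in $D$, because $DE=C$. Hence $D$ contains a closed walk, a contradiction. ∎

**3.2 Lemma.** *Consider an inconsistent network with nodes $0,\dots,m$ and links $\lambda_i$ from $i-1$ to $i$. Call $i$ critical iff the network becomes consistent when $\lambda_i$ is replaced by $\lambda_i^\circ$. If more than $|\Sigma|\,3^{|\Sigma|}$ indices are critical, then some core has a crossing.*

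**Proof.** By Lemma 2.4 and an application of $\rho$, each critical index gives a solution of the corresponding weakened network in some core. Fix a core $B$ that serves for more than $3^{|\Sigma|}$ indices.

Working in $B$, let $L_i$ be the set of values of node $i$ in solutions of $\lambda_1,\dots,\lambda_i$, and let $R_i$ be the corresponding set for $\lambda_{i+1},\dots,\lambda_m$. These two sets are disjoint. Thus two of our indices $i<j$ have the same pair $(L,R)$.

Let $\psi$ consist of $\lambda_{i+1},\dots,\lambda_j$ in series. Then $L[\psi]=L$ and $[\psi]R=R$, and $[\psi^\circ]$ meets $L\times R$ by the choice of $j$. The same three statements follow for $\varphi=\psi^n$, whose relation $E$ satisfies $EE=E$.

Pick $(p,q)\in[\varphi^\circ]\cap(L\times R)$. Walking backwards from $p$ in $L$ until a type repeats, we find $a\in L$ with $(a,a),(a,p)\in E$. Similarly there is $c\in R$ with $(q,c),(c,c)\in E$. No walk of $E$ leaves $L$, so $\varphi^3,a,c$ is a crossing. ∎

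**3.3 Definition.** A *marking* of an inconsistent instance $F$ is a set of negated atoms of $F$, none nullary, such that deleting any one of them makes $F$ consistent. Its members are called *marks*.

Markings lift along homomorphisms. Suppose that $F'$ is inconsistent and maps to $F$. Delete preimages of marks from $F'$ for as long as it remains inconsistent. Each mark retains a preimage, since otherwise the result would map to a consistent instance. Choosing one remaining preimage of each mark gives a marking of the same size.

**3.4 Definition.** A *sparse instance* is an instance presented as a union of subsets called *cells*, together with a set of constants called *joints* and a connected bipartite graph $I$ on the cells and joints, such that

**(i)** each cell is adjacent to at most $v$ joints, including all joints that occur in it,

**(ii)** a constant that is not a joint occurs in at most one cell and in no negated atom, and

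**(iii)** $I$ has no cycle of length at most $2v$.

Each mark has a *site* in $I$. If the mark contains just one constant, its site is that joint. Otherwise it belongs to exactly one cell, by (iii), and this cell is its site.

**3.5 Lemma.** *If $\Pi$ is not bounded, then there are sparse instances with arbitrarily large markings.*

**Proof.** We use the sparse incomparability lemma [Fe98, Theorem 5], which is as follows. For each finite relational structure $D$ and all $k,g$, there is a finite structure $D'$ such that $D'$ maps homomorphically to $D$, the incidence graph of the tuples and elements of $D'$ has no cycle of length at most $g$, and every structure with at most $k$ elements that admits a homomorphism from $D'$ admits one from $D$.

A large minimal answer gives an inconsistent instance $F$ with a large marking. Let $D$ have the constants of $F$ as its elements. For each non-empty set $X$ of at most $v$ constants, give $D$ a relation $R_X$ whose only tuple lists $X$. Let $F_X$ consist of the literals of $F$ whose constants all lie in $X$.

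For each valuation $\tau$ of the nullary intensional predicates, define a structure $D_\tau$. Its elements are the valuations of the unary intensional predicates at a single constant. A tuple belongs to $R_X$ iff the corresponding literals on $X$, together with $\tau$ and $F_X$, form a world. A ground rule involves at most $v$ constants, so a homomorphism $D\to D_\tau$ would extend $F$ to a world. Hence there is none.

Choose $D'$, with $g=2v$, so that it maps to no $D_\tau$. Its elements will be the joints. On each tuple of each $R_X$ in $D'$ place a cell that is a copy of $F_X$. The union $F'$ of these cells maps to $F$. It is inconsistent, since a world containing it would give a homomorphism from $D'$ to some $D_\tau$. Connect the components of the incidence graph by empty cells, creating no cycle, and lift the marking. ∎

Choose a root vertex in $I$. A *block* is a component that remains when all bridges of $I$ are deleted, and its *weight* is its number of edges. The blocks and bridges form a rooted tree. The *meet* of two distinct marks is the lowest common ancestor of the blocks containing their sites.

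**3.6 Lemma.** *Suppose that no core has a crossing. Given a sparse instance with $\kappa$ marks, there is a rooted sparse instance with $\kappa$ marks in which every meet is a single vertex.*

**Proof.** Let $F$ be the instance, and suppose that the greatest weight $m$ of a meet is positive. Choose a meet $K$ of weight $m$ that has no other such meet above it. Choose an edge of $K$, say between the joint $y$ and the cell $Z$.

Replace $y$ in $Z$ by a new joint $y'$. Attach to $y$ a new cell, consisting of a copy of all the extensional atoms of $F$ in which every constant other than $y$ is private. The result is a link $\lambda$ with terminals $y,y'$, since a sequence of at most $v$ literals between them would give a cycle of length at most $2v$ in $I$. There is an evident homomorphism $\lambda\to F$ sending both terminals to $y$.

Identifying the terminals of $\lambda$ gives a superset of $F$, so $[\lambda]$ has no loop, by Lemma 2.4. Suppose that $p$ has a successor in $[\lambda]$. The new cell shows that the extensional part of $F$ maps to a world in which $y$ receives type $p$. Composing with $\lambda\to F$ gives $(p,p)\in[\lambda^\circ]$. By Lemma 3.1, $[\lambda]$ has no closed walk.

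The network $F'$ consisting of $|\Sigma|$ copies of $\lambda$ in series is therefore inconsistent. It maps to $F$, and we lift the marking to it. Its graph consists of copies of $I$ with the edge $yZ$ removed, bridges from each copy of $Z$ to the next copy of $y$, and the new cells as leaves. In particular $F'$ is sparse. We root it at the first copy of $y$.

In each copy, $K$ remains connected and falls into blocks of weight less than $m$, which we call *pieces*. We count the final joint $y'$ as a piece of the last copy. The other blocks are unchanged. The path from the new root to a given copy runs entirely through pieces, so two marks in different copies meet in a piece.

Now consider two marks in the same copy whose meet is not a piece. Their meet is then a copy of a block $J\ne K$. In the old tree, the three paths from $J$ to $K$ and to the two old sites are edge-disjoint. There are two cases.

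**(a)** If $J$ is not above $K$, then the path to $K$ starts upwards. The other two do not, so $J$ is the old meet of the same pair.

**(b)** If $J$ is above $K$, then at least one of the two paths to the sites does not start upwards. Thus $J$ is the old meet of that mark and a mark at or below $K$. By the choice of $K$, the weight of $J$ is less than $m$.

So no new meet has weight above $m$, and a pair has a new meet of weight $m$ only if its old meet had weight $m$ and differed from $K$. The number of such pairs has therefore decreased. The lemma follows by induction on $m$ and, for fixed $m$, on this number. ∎

**3.7 Theorem.** *If $\Pi$ is not bounded, then some core has a crossing.*

**Proof.** Suppose not, and take an instance $F$ as in Lemma 3.6 with $\kappa$ large.

We first bound the branching at a meet. Only boundedly many marks can have the same site, and a cell has at most $v$ children. Suppose that the meet is a joint $y$. Let $F_1,\dots,F_k$ be the unions of the cells in those child subtrees that contain sites, and let $F_0$ be the union of the remaining cells. These instances share no constant except $y$. Regard each as a link whose second terminal is a new isolated constant, and let $\Sigma^{(i)}$ be the set of types that $F_i$ allows at $y$. By Lemma 2.4 these sets have empty intersection. For $i\ge1$, some mark belongs to $F_i$ alone, so the sets other than $\Sigma^{(i)}$ have a common member. These $k$ members are distinct, and hence $k\le|\Sigma|$.

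Thus there is a constant $\Delta$, depending only on $\Pi$, that bounds the number of marks sited at a meet plus the number of its child subtrees containing sites. Descend from the root, always entering a subtree with the most marks, until at most $\Delta$ marks remain. Marks are left behind only at meets. At each meet at least one is left behind, and at least a fraction $1/\Delta$ is retained. The number of meets passed therefore tends to infinity with $\kappa$.

List the bridges by which the descent leaves these meets. Between any two consecutive ones there is a site. Cut $I$ at every $(2v+3)$-th bridge in the list. The cells of each resulting part form an instance, and we take as its terminals the joints on the bounding bridges. The first and last parts are given a new isolated constant as outer terminal.

A path in $I$ between the terminals of an inner part crosses $2v+2$ uncut bridges, and so passes through more than $v$ cells. Each part is therefore a link, and $F$ is the network consisting of these links in series. Each inner part contains $2v+3$ distinct sites, and so contains one that is not a terminal. A mark with that site belongs to no other part. Hence every inner link is critical, and for large $\kappa$ Lemma 3.2 gives a crossing. ∎

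## §4. From a crossing to paths

It is natural to place a copy of the crossing formula on each arc of $\Gamma$. This does not suffice. The formula contains many negated atoms, an answer may use only some of them, and several partly used copies may together be inconsistent. We would then have minimal answers that are not paths.

We therefore modify the formula until the omission of *any one* atom removes its effect. The same must be done for the frame.

Fix a core $B$ that has a crossing. Definable sets are closed under intersection, so any two types lie in a least definable set. Choose a crossing $\varphi,a,c$ in $B$ for which the least definable set $W_0\supseteq\{a,c\}$ is as small as possible.

**4.1 Lemma.** *Let $L,R$ be definable sets with $a\in L$, $c\notin L$, $c\in R$ and $a\notin R$. Then $L\cap W_0\cap R=\emptyset$.*

**Proof.** The sets defined by $\varphi(x,x)$, $\varphi^\circ(a,x)$ and $\varphi^\circ(x,c)$ each contain $a$ and $c$, and hence contain $W_0$. Let $w\in W_0$. In $[\varphi]$ there is either no walk from $a$ to $w$, or no walk from $w$ to $c$.

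In the first case $\varphi,a,w$ is a crossing. The least definable set containing $a$ and $w$ is a subset of $W_0$, so by our choice it equals $W_0$ and contains $c$. Hence $w\notin L$. In the second case $\varphi,w,c$ is a crossing, and similarly $w\notin R$. ∎

Call a formula $\psi(x,y)$ a *barrier* iff $[\psi]$ contains $(a,a)$ and $(c,c)$ but not $(a,c)$. Call it a *switch* iff in addition $(a,c)\in[\psi^\circ]$. Thus $\varphi$ is a switch. By Lemma 4.1, two barriers composed through $W_0$ form a barrier, and this is a switch if either of the two is. We distinguish two cases.

*The directed case: some barrier admits $(c,a)$.* Composing it with $\varphi$ through $W_0$, we obtain a switch that admits $(c,a)$. Let $\mathcal G$ be the set of all such switches.

*The undirected case: no barrier admits $(c,a)$.* Applying this to a relation and its converse, we see that a definable relation with loops at $a$ and $c$ contains both or neither of $(a,c)$ and $(c,a)$. In particular the converse of a switch is a switch. Let $\mathcal G$ be the set of all switches.

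In the next lemma, deleting a negated atom from a formula means deleting it from one of the links of that formula.

**4.2 Lemma.** *There are formulae $\gamma(x,y)\in\mathcal G$ and $\omega(x)$, with $G=[\gamma]$ and $W=[\omega]\supseteq\{a,c\}$, such that*

**(a)** *$(aG\cap W)G\subseteq aG$, and in the undirected case also $(aG\cap W)G^{-1}\subseteq aG$;*

**(b)** *$\gamma$ has a negated atom, and if any one is deleted, the resulting relation contains $\{a,c\}^2$;*

**(c)** *if any negated atom of $\omega$ is deleted, the resulting set meets $aG\cap cG\cap Ga\cap Gc$.*

**Proof.** Define the *size* of a formula with relation $E$ to be $|aE|+|cE|+|Ea|+|Ec|$. Choose a member of $\mathcal G$ of maximum size.

In the undirected case we may suppose that its relation $E$ is symmetric. Indeed $E\langle W_0\rangle E^{-1}$ and $E^{-1}\langle W_0\rangle E$ are symmetric and are defined by switches. Because of the loops at $a$ and $c$, their sizes are at least $2(|Ea|+|Ec|)$ and $2(|aE|+|cE|)$ respectively. One of them therefore has maximum size.

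Delete negated atoms from the chosen formula for as long as $(a,c)$ remains excluded, and call the result $\gamma$. Then $\gamma\in\mathcal G$. Deletion can only enlarge the four sets, so by maximality they are unchanged. In the undirected case we thus have $aG=Ga$ and $cG=Gc$.

Since $[\gamma]\ne[\gamma^\circ]$, some negated atom remains. Deleting any one admits $(a,c)$. The pair $(c,a)$ is then admitted as well: in the directed case it already lies in $G$, and in the undirected case it accompanies $(a,c)$. This proves (b).

By Lemma 4.1, $W_0$ is disjoint from $aG\cap Gc$. Delete negated atoms from a definition of $W_0$ for as long as the set defined remains disjoint from $aG\cap Gc$, and call the result $\omega$.

The relation $G\langle W\rangle G$ now excludes $(a,c)$, and is defined by a member of $\mathcal G$. Its four sets contain the corresponding sets of $G$, because $a$ and $c$ lie in $W$ and have loops. By maximality they are equal to those of $G$. In particular $(aG\cap W)G=aG$. In the undirected case the same argument applies to $G\langle W\rangle G^{-1}$, since $aG=Ga$ and $cG=Gc$. This proves (a).

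Deleting a negated atom from $\omega$ admits some member of $aG\cap Gc$. For (c) it remains to show that $aG\cap Gc\subseteq cG\cap Ga$. This is immediate in the undirected case. In the directed case $(c,a)\in G$, and so
$$aG\subseteq c\,(G\langle W\rangle G)=cG,\qquad Gc\subseteq(G\langle W\rangle G)\,a=Ga.\qquad∎$$

**4.3 Note.** When copies of $\gamma$ and $\omega$ are assembled, we need their negated atoms to remain distinct as ground atoms. An atom containing a private constant of a link causes no difficulty. Any other negated atom is nullary or lies on a single terminal, and its only effect is to require that the type of a terminal contain the corresponding pattern.

Such a requirement is redundant if it is nullary or concerns a named member of $B$, since the formula is satisfiable in $B$ and all members of $B$ are compatible. It is also redundant if it is repeated on the same variable. If it concerns a free variable of $\gamma$, then both $a$ and $c$ satisfy it, so its deletion does not admit $(a,c)$.

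All of these occurrences have therefore been deleted in Lemma 4.2. Consequently, provided each node is the argument of at most one copy of $\omega$, the negated atoms of the copies are distinct from each other and from those of the frame.

**4.4 The construction.** A *unit* from $x$ to $y$ is the formula
$$\exists z\,(\gamma(x,z)\wedge\omega(z)\wedge\gamma(z,y))\qquad\text{or}\qquad\exists z\,(\gamma(x,z)\wedge\omega(z)\wedge\gamma(y,z)),$$
in the directed and undirected cases respectively. We call $z$ its *midpoint*. The *span* $\sigma(x,y)$ consists of $n$ units in series, with a copy of $\omega$ at each of the $n-1$ nodes between them.

By Lemma 4.2(a), in any solution of $\sigma(a,y)$ in $B$, each successive node along the span has a value in $aG$. Thus $\sigma(a,c)$ is false in $B$, and by Lemma 2.6 its union with the frame is inconsistent. Delete ground negated atoms of the frame for as long as this union remains inconsistent. We call the result the *reduced frame*.

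Given $\Gamma,s,t$, form the network consisting of

**(i)** the reduced frame,

**(ii)** a node $u$, carrying a copy of $\omega(u)$, for each vertex $u$ of $\Gamma$,

**(iii)** a span $\sigma(u,u')$ for each arc $e=(u,u')$, and

**(iv)** the spans $\sigma(a,s)$ and $\sigma(t,c)$.

Let $\mathrm{EXT}(T)$ be its set of extensional atoms, and let $\mathcal H$ be the set of atoms that it negates. Of these, (ii) supplies the sets $\mathcal H_u$, (iii) supplies the sets $\mathcal H_e$, and (i) and (iv) supply $\mathcal H_0$. By Note 4.3 these sets are disjoint, and by Lemma 4.2(b) each $\mathcal H_e$ is non-empty. The frame, $\omega$ and $\sigma$ depend only on $\Pi$, so the construction has linear size and takes polynomial time.

**4.5 Theorem.** *A set $\mathcal A\subseteq\mathcal H$ is an answer iff it contains $\mathcal H_0$ and the sets $\mathcal H_z$ for all arcs and vertices $z$ of some simple path from $s$ to $t$. Paths are directed in the directed case, and undirected otherwise.*

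**Proof.** The instance $\mathrm{EXT}(T)\cup\{\lnot A\mid A\in\mathcal A\}$ is our network with the negated atoms outside $\mathcal A$ deleted. By Lemma 2.4, we must determine when it has a solution.

The reduced frame need not force its nodes to take their intended values, so we first make an observation about an arbitrary assignment $\theta$ of compatible types to those nodes. Interpret the named members of $B$ by $\theta$, and let variables range over the types in $\Sigma$ compatible with its values. Then $\omega$, the unit and the span define a set $W_\theta$ and relations $U_\theta,S_\theta$. If $E=\{(p,q)\in U_\theta\mid q\in W_\theta\}$, then $S_\theta=E^{n-1}U_\theta$. By the choice of $n$,
$$S_\theta\langle W_\theta\rangle S_\theta=E^{2n-1}U_\theta=S_\theta.\tag{1}$$
In the undirected case $S_\theta$ is symmetric, by the form of the unit.

(←). Suppose that there is a solution, and let $\theta$ be its restriction to the frame. Applying (1) along the path, including the spans in 4.4(iv), gives $(\theta(a),\theta(c))\in S_\theta$. The reduced frame together with $\sigma(a,c)$ then has a solution, contrary to its definition.

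(→). Suppose first that $\mathcal A$ omits an atom of the reduced frame. By minimality, the frame without that atom has a solution $\theta$ such that $(\theta(a),\theta(c))\in S_\theta$. By (1), there are arbitrarily long walks of $S_\theta$ from $\theta(a)$ to $\theta(c)$ whose inner members lie in $W_\theta$. Some inner member $b$ repeats, and (1) gives
$$(\theta(a),b),\ (b,b),\ (b,\theta(c))\in S_\theta.$$
Assigning $b$ to every vertex of $\Gamma$ thus extends to a solution, and $\mathcal A$ is not an answer.

Suppose now that $\mathcal A$ contains the atoms of the reduced frame but fails the stated condition. We find a solution in $B$ that fixes the nodes of the frame. Call a copy of a formula *intact* iff all its negated atoms belong to $\mathcal A$. Call a type *free* iff it lies in $aG\cap cG\cap Ga\cap Gc$.

Consider the nodes that are ends of units. Let $X$ consist of $a$ and those nodes that can be reached from $a$ along intact units without entering a node whose copy of $\omega$ is not intact. In the directed case units must be traversed forwards. We have $c\notin X$, since a simple route from $a$ to $c$ would consist of whole spans and would give a path as in the statement.

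Assign $a$ to the members of $X$. To each end of a unit whose copy of $\omega$ is not intact, assign a free type satisfying the weakened copy, using Lemma 4.2(c). Assign $c$ to the remaining ends. It remains to satisfy each unit.

If both ends have been assigned free types in this way, give the midpoint the value $a$. If just one has, give the midpoint the value of the other end. If the ends are both $a$ or both $c$, give the midpoint that value.

Otherwise one end has value $a$ and the other has value $c$. If a copy of $\gamma$ in the unit is not intact, then by Lemma 4.2(b) we can change value across that copy. If the copy of $\omega$ at the midpoint is not intact, we give the midpoint a free type. If the unit is intact, then by the definition of $X$ we are in the directed case and the unit runs from the end with value $c$ to the end with value $a$. Since $(c,a)\in G$, we may give the midpoint the value $a$.

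Hence there is a solution, and $\mathcal A$ is not an answer. ∎

Distinct simple paths from $s$ to $t$ have incomparable sets of arcs, so the minimal answers are exactly those required by Definition 1.4. This completes the proof of Theorem 1.5.

## §5. The complexity of minimal answers

We now return to the questions raised in the introduction.

**5.1 Definitions.** For fixed $\Pi$, each of the following problems has an extension and a query $?\bigvee\mathcal H$ as input.

- ANSWER: Is $\mathcal H$ itself an answer?
- EXTEND: Given also $\mathcal A\subseteq\mathcal H$, is $\mathcal A$ contained in a minimal answer to the query?
- SIZE: Given also $k$, does the query have a minimal answer with at least $k$ atoms?
- COUNT: How many minimal answers does the query have?

EXTEND is the property characterised in [Jo03, Theorem 6.1], and SIZE is the question of when to stop looking for longer answers [Jo03, §8.4].

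Treating negated query atoms as input facts, 2.1 shows that ANSWER is the complement of an MMSNP problem. Every such problem is in P or is coNP-complete [Fe98, Ku13, Bu17, Zh20]; see [Fe19, §9].

**5.2 Theorem.** *Let $\Pi$ be monadic.*

**(a)** *If $\Pi$ is not bounded, then EXTEND and SIZE are NP-hard, and COUNT is #P-hard. Moreover, extensions with at most $N$ facts can have minimal answers of size $\Omega(N)$, and can have $2^{\Omega(N)}$ minimal answers.*

**(b)** *If $\Pi$ is bounded and ANSWER is in P, then EXTEND, SIZE and COUNT can be solved in polynomial time. In every other case, each of them is NP-hard or coNP-hard (under Turing reductions in the case of COUNT).*

**(c)** *If $\Pi$ is not bounded and ANSWER is in P, then EXTEND and SIZE are NP-complete.*

**Proof (a).** We apply Theorem 1.5. The size of a minimal answer is a strictly increasing linear function of the length of its path, so the Hamiltonian path problem reduces to SIZE. Counting simple paths between two vertices, in either directed or undirected graphs, is #P-complete [Va79], and this gives the result for COUNT. For the two growth bounds, take $\Gamma$ to be a path and a chain of diamonds respectively.

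For EXTEND, take an instance of the directed Hamiltonian path problem with end vertices $s,t$. Replace each vertex $u$ by an arc $(u^-,u^+)$, and each original arc $(u,w)$ by $(u^+,w^-)$. A simple path from $s^-$ to $t^+$ that uses all the arcs $(u^-,u^+)$ must alternate between these and the other arcs. It therefore traverses every arc forwards, even if it is allowed not to. So such a path exists iff the original graph has a Hamiltonian path from $s$ to $t$. Let $\mathcal A$ contain one atom from $\mathcal H_e$ for each $e=(u^-,u^+)$.

**(b).** Under the two hypotheses we can list all minimal answers by testing the subsets of $\mathcal H$ of bounded size. If $\Pi$ is not bounded, then (a) applies. If ANSWER is not in P, then it is coNP-complete. It reduces to each of the other problems, since $\mathcal H$ is an answer iff it contains a minimal answer.

**(c).** A minimal answer $\mathcal A$ can be guessed, and then verified by $|\mathcal A|+1$ calls to ANSWER. ∎

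**5.3 Note.** If $\Pi$ encodes directed paths, then EXTEND is NP-hard even for a single atom. Indeed, deciding whether there are disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete [Fo80]. Such paths exist iff a new arc $(t_1,s_2)$ lies on a simple path from $s_1$ to $t_2$.

Theorem 1.5 also applies when it is the facts, rather than the atoms of an answer, that are to be minimised. Call a set of extensional atoms a *conflict* iff it is inconsistent with $\Pi$.

**5.4 Corollary.** *Let $\Pi$ be monadic. Either minimal conflicts have bounded size, or (for directed paths or for undirected paths) we can compute from $\Gamma,s,t$, in polynomial time, a set of $O(|\Gamma|)$ facts whose minimal conflicts correspond to the simple paths from $s$ to $t$ as in Definition 1.4. In the second case the analogues of EXTEND and SIZE are NP-hard, and counting minimal conflicts is #P-hard.*

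**Proof.** For each extensional predicate $R$ introduce a predicate $R'$, and let these be the query predicates. Whenever $R(\bar x)$ occurs in the body of a rule, add $R'(\bar x)$ to its head. The new rules are monadic. A set $\mathcal A$ is an answer iff $\{R(\bar b)\in\mathrm{EXT}(T)\mid R'(\bar b)\in\mathcal A\}$ is a conflict for the original rules, as we see by making all primed atoms outside $\mathcal A$ true. Now apply Theorem 1.5, and retain only those facts whose primed atoms belong to $\mathcal H$. ∎

Adding the rule $Goal\to\text{FALSE}$ turns the minimal supports of a Boolean query $Goal$ into minimal conflicts. For a finite CSP, take rules that choose a value for each variable occurring in a constraint and forbid the disallowed tuples. The minimal conflicts are then the minimal unsatisfiable sets of constraints. Corollary 5.4 thus covers both, without requiring any facts to be exempt from minimisation.

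Finally, we show that some restriction on the rules is necessary.

**5.5 Example.** Let $Zero$, $S$, $E$, $Start$ and $End$ be extensional, and say that $x$ has *level* $i$ iff an $S$-walk of length $i$ leads to $x$ from a constant satisfying $Zero$. Definite rules can define the following predicates:

- $One(x)$: $x$ has level 1;
- $Same(x,y)$: $x$ and $y$ have a common level;
- $Twice(x,y)$: $x$ and $y$ have levels $i$ and $2i$ for some $i$;
- $Less(x,y)$: there is a non-empty $S$-walk from $x$ to $y$.

With $Q$ as query predicate, add
$$Same(x,y)\wedge Less(x,y)\to\text{FALSE},\qquad Start(u)\wedge One(x)\to P(u,x),$$
$$P(u,x)\wedge E(u,u')\wedge Twice(x,y)\to P(u',y)\vee Q(u'),\qquad P(u,x)\wedge End(u)\to\text{FALSE}.$$
If some constant has two levels, then the first of these rules is violated and $\emptyset$ is the only minimal answer. Otherwise all levels are at most the number $N$ of facts, and the level doubles at each use of the third rule. A derivation of FALSE therefore needs at most $\log_2N$ atoms $Q(u')$ to be false. On the other hand, an $E$-path of length $k$ and an $S$-path of length $2^k$ give a minimal answer of size $k$. These non-monadic rules are thus unbounded, but their minimal answers have logarithmic size, and they do not encode paths.

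## §6. Conclusions and open questions

We have shown that for positive monadic rules over ground facts, long minimal answers cannot occur without bringing with them the simple paths of every graph. Assuming P ≠ NP, an arbitrary partial answer to a given query can therefore be tested in polynomial time only when all minimal answers can be found in polynomial time by exhaustive search. The following questions remain.

**1.** Does Theorem 1.5 hold for guarded rules whose intensional predicates have higher arity? Lemma 3.6 relies on being able to cut an instance at a single constant. Negation in rule bodies raises a different difficulty, since consistency is then no longer preserved under inverse homomorphisms.

**2.** When is EXTEND tractable for a single atom? By Note 5.3, the unbounded rule sets still to be classified are those that encode only undirected paths.

**3.** For which monadic rules can minimal answers be listed with polynomial delay? Theorem 5.2 does not settle this, since a listing procedure may choose which partial answers to test, as it does when listing the paths of a graph.

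**4.** Our lower bounds use the freedom to choose $\mathcal H$. Is there a similar classification when $\mathcal H$ must consist of all ground atoms?
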